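\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\imp}{\operatorname{imp}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Example}[Lemma]{Example}

\begin{document}

\title{A short proof of the tight performance guarantee for distance-$1$ admission control under the $2$-hop interference model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
How much is lost when a wireless network admits flows using only local information? Under the $2$-hop interference model, let each node of a network graph $G$ compute the duration of a shortest schedule for its $1$-hop neighborhood. Let $\beta(G)$ be the largest factor by which the duration needed by the whole network can exceed the largest local value. Ganesan proved that $\beta(G)\le\imp(L_2(G))\lambda(G)$, where $\imp(L_2(G))$ is the imperfection ratio of the conflict graph and $\lambda(G)$ is the number of neighborhoods needed, in the worst case, to cover a set of pairwise interfering links. He showed that this bound is tight by proving, with the theory of perfect graphs, that $\beta(C_{4k+2})=(2k+1)/k$ for $k\ge2$.

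In this paper the bound, its tightness and the ring formula are each derived from the definitions in a few lines. The bound and its tightness are obtained by counting. The ring formula is obtained from one explicit schedule, which works for every even ring and gives $\beta(C_{2m})=m/\lfloor m/2\rfloor$ for all $m\ge2$.
\end{abstract}

\noindent\textbf{Index terms} --- wireless networks, admission control, distributed algorithms, $2$-hop interference model, imperfection ratio, circular coloring

\section{Introduction}

A network that carries voice or video should accept a new flow only if it can still give every link the bandwidth it was promised. In a wireless network this is a global question, because nearby links cannot transmit together and these conflicts form chains across the network. A distributed admission test lets each node examine only its own surroundings, and leaves a safety margin for what the node cannot see.

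Ganesan \cite{G20} studied the size of this margin under the $2$-hop interference model, which describes the RTS/CTS reservation scheme of IEEE 802.11. His main theorem is a tight upper bound on the margin, valid for every network graph. The purpose of this paper is to give a simpler proof of that theorem and of the ring formula on which its tightness was based.

\subsection{System Model and Problem Formulation}

Throughout, the \emph{network graph} $G=(V,L)$ is a finite simple graph with at least one edge. Its vertices are called nodes and its edges links. Two distinct links \emph{interfere} if they share an endpoint, or if some link joins an endpoint of one to an endpoint of the other. This relation defines the \emph{conflict graph} $G_c=L_2(G)$ on the vertex set $L$. The word \emph{clique} will always refer to $G_c$, so a clique is a set of pairwise interfering links.

A \emph{demand vector} $\tau$ gives each link $\ell$ a real number $\tau(\ell)\ge0$. For $F\subseteq L$, write $\tau(F)=\sum_{\ell\in F}\tau(\ell)$. A \emph{schedule} of duration $T$ gives each link a finite union of half-open subintervals of $[0,T)$ on which it is active, with interfering links never active together. It \emph{satisfies} $\tau$ if each link $\ell$ is active for a total time of at least $\tau(\ell)$. The least duration of such a schedule is denoted $T^*(\tau)$; this is the weighted fractional chromatic number $\chi_f(G_c,\tau)$. Admission control asks whether $\tau$ is \emph{feasible}, meaning that $T^*(\tau)\le1$.

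\subsection{Summary of Results}

The invariants $\beta$, $\lambda$ and $\imp$ are defined formally in Section~\ref{sec:analysis}. Three statements are proved, and none of the three proofs uses either of the other statements.

\begin{enumerate}
\item \emph{The performance guarantee.} Every network graph satisfies $\beta(G)\le\imp(L_2(G))\lambda(G)$, and this gives a sufficient condition for admission (Theorem~\ref{thm:main}). These are Theorems 13 and 15 of \cite{G20}.

\item \emph{Tightness.} For each positive integer $r$ there is a network graph for which both sides of the bound equal $r$ (Lemma~\ref{lem:tight}). This gives Lemma 14 of \cite{G20}.

\item \emph{Even rings.} For all $m\ge2$, $\beta(C_{2m})=m/\lfloor m/2\rfloor$ (Theorem~\ref{thm:ring}). The case of odd $m\ge5$ is Theorem 16 of \cite{G20}.
\end{enumerate}

Section~\ref{sec:related} compares these proofs with the earlier ones, and Section~\ref{sec:algorithm} recalls the algorithm. The proofs occupy Sections~\ref{sec:prelim}--\ref{sec:ring}. Section~\ref{sec:further} holds some side observations on which nothing else depends, and Section~\ref{sec:conclusion} concludes.

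\section{Related Work}\label{sec:related}

The imperfection ratio is due to Gerke and McDiarmid \cite{GM01}. Admission tests that scale the clique constraints were studied by Gupta, Musacchio and Walrand \cite{GMW07}. Tests based on $d$-hop neighborhoods were analyzed for the $1$-hop interference model in \cite{G20ToN}, and the distance-$1$ test for the $2$-hop model in \cite{G20}. Statement numbers and comparisons below refer to the arXiv text \cite{G20}, whose proofs are the simplest earlier ones known to the present author; the later journal version \cite{G23} was not consulted.

In \cite{G20}, tightness is deduced from the ring formula, and the ring formula from the general bound. That route requires evaluating $\lambda$ and the imperfection ratio for $C_{4k+2}$. For the latter, two consecutive links are deleted, the remaining conflict graph is observed to be chordal, and $2k+1$ fractional colorings are averaged. Two outside theorems supply these colorings: chordal graphs are perfect, and in a perfect graph the weighted fractional chromatic number equals the weighted clique number.

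The main simplification here is that this whole chain is removed. Tightness is read off from a network whose conflict graph is complete, and the ring is scheduled directly by grouping its links in pairs. For the general inequality the saving is smaller, since its original proof is already short. The proof below passes through the weighted clique number, as in \cite{G20}, but a single sum replaces the concatenation of schedules and the manipulation of suprema.

Some ingredients are borrowed. The network in Lemma~\ref{lem:tight} appears in \cite[Lemma 4]{G20}, where it shows that $\beta$ is unbounded. The alternating demands on the ring also come from \cite{G20}, and Proposition~\ref{prop:lower} slightly extends the count in \cite[Proposition 7]{G20}. The arcs in Theorem~\ref{thm:ring} are the standard circular coloring of a cycle, which goes back to Vince \cite{V88}; a related schedule for uniform demands under $1$-hop interference is \cite[Example 1]{G20ToN}. The new step is to give these arcs to pairs of links, whose total demand is exactly what a node of the ring measures.

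\section{A Distributed Algorithm}\label{sec:algorithm}

For a node $v$, the \emph{$1$-hop neighborhood} $G_v$ is the subgraph of $G$ induced by $v$ and its neighbors. Its set of links is denoted $L_v$. In the algorithm of \cite{G20}, node $v$ treats $G_v$ as a network in its own right and computes the least duration $T^*(G_v,\tau)$ of a schedule for the demands on $L_v$. The demands are admitted if no node finds a value above a fixed threshold. The decision therefore depends only on
\[
T_1^*(\tau)=\max_{v\in V}T^*(G_v,\tau).
\]

\section{Performance Analysis}\label{sec:analysis}

\subsection{Preliminaries}\label{sec:prelim}

\begin{Definition}
The \emph{worst-case performance} of the algorithm on $G$ is
$\beta(G)=\sup_{\tau\ne0}T^*(\tau)/T_1^*(\tau)$.
\end{Definition}

The ratio is unchanged when $\tau$ is multiplied by a positive constant. The upper bounds rest on the following observation.

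\begin{Lemma}\label{lem:clique}
If $F$ is a clique and $v$ is a node, then $\tau(F\cap L_v)\le T_1^*(\tau)$.
\end{Lemma}

\begin{proof}
Since $G_v$ is an induced subgraph, the links of $F\cap L_v$ also interfere pairwise in $G_v$. So any schedule for $G_v$ serves them one at a time.
\end{proof}

\subsection{Lower Bounds}

\begin{Proposition}\label{prop:lower}
Let $M$ be a nonempty set of links. Suppose at most $a$ of them can be active together, and each $L_v$ contains at most $s$ of them. Then $\beta(G)\ge |M|/(as)$.
\end{Proposition}

\begin{proof}
Put demand $1$ on the links of $M$ and $0$ elsewhere. Then $T^*(\tau)\ge|M|/a$. Serving the links of a neighborhood one at a time gives $T_1^*(\tau)\le s$.
\end{proof}

\subsection{Upper Bounds}

\begin{Definition}
Let $\omega(G_c,\tau)$ be the maximum of $\tau(F)$ over all cliques $F$. The \emph{imperfection ratio} of $G_c$ is $\imp(G_c)=\sup_{\tau\ne0}T^*(\tau)/\omega(G_c,\tau)$. Let $\lambda(G)$ be the least integer such that every clique is covered by at most $\lambda(G)$ of the sets $L_v$.
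\end{Definition}

\begin{Theorem}\label{thm:main}
For every network graph $G$,
\[
\beta(G)\le\imp(L_2(G))\,\lambda(G).
\]
Moreover, a demand vector $\tau$ is feasible whenever $T^*(G_v,\tau)\le 1/\bigl(\imp(L_2(G))\lambda(G)\bigr)$ for all nodes $v$.
\end{Theorem}

\begin{proof}
Given $\tau$, take a clique $F$ of largest total demand, and a set $S$ of at most $\lambda(G)$ nodes whose sets $L_v$ cover $F$. By the definition of $\imp$ and Lemma~\ref{lem:clique},
\[
\frac{T^*(\tau)}{\imp(G_c)}\;\le\;\tau(F)\;\le\;\sum_{v\in S}\tau(F\cap L_v)\;\le\;\lambda(G)\,T_1^*(\tau).
\]
Both assertions follow.
\end{proof}

\begin{Lemma}\label{lem:tight}
For every integer $r\ge1$, there is a network graph $G$ such that $\beta(G)=\imp(L_2(G))\lambda(G)=r$.
\end{Lemma}

\begin{proof}
Attach one pendant link to each node of $K_r$. Every link has an endpoint in $K_r$, so $L$ is a clique and $r$ neighborhoods cover it. Hence $T^*(\tau)=\tau(L)\le rT_1^*(\tau)$ and $\imp(G_c)=1$. Each neighborhood contains exactly one of the $r$ pendant links. Therefore $\lambda(G)=r$, and Proposition~\ref{prop:lower} with $a=s=1$ gives $\beta(G)\ge r$.
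\end{proof}

\subsection{Ring Topologies}\label{sec:ring}

\begin{Theorem}\label{thm:ring}
Let $m\ge2$ and $k=\lfloor m/2\rfloor$. Then $\beta(C_{2m})=m/k$. In particular, $\beta(C_{4k+2})=(2k+1)/k$ for all $k\ge1$.
\end{Theorem}

\begin{proof}
Number the links $\ell_0,\dots,\ell_{2m-1}$ around the ring, and group them into pairs $B_j=\{\ell_{2j},\ell_{2j+1}\}$, with $j$ taken modulo $m$. Scale a given $\tau\ne0$ so that $T_1^*(\tau)=1$. The links of $B_j$ share a node, so $\tau(B_j)\le1$ by Lemma~\ref{lem:clique}.

Regard the time interval $[0,m/k)$ as a circle, and serve the two links of $B_j$, one after the other, within the arc
\[
[\,j,\;j+1)\pmod{m/k}.
\]
This arc depends only on $j$ modulo $m$, because a length of $m$ is exactly $k$ turns of the circle. Cyclically consecutive pairs get disjoint arcs, because $m/k\ge2$. Any other two pairs have a whole pair between them on each side of the ring, so they do not interfere. Thus $T^*(\tau)\le m/k$.

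For the reverse inequality, let $M=\{\ell_0,\ell_2,\dots,\ell_{2m-2}\}$. Cyclically consecutive members of $M$ interfere, so at most $k$ are active together. Each $L_v$ consists of two consecutive links, so it contains one member of $M$. Proposition~\ref{prop:lower} gives $\beta(C_{2m})\ge m/k$.
\end{proof}

\begin{Example}
For $C_{10}$ the circle has length $5/2$, and the five pairs are served within
\[
[0,1),\qquad[1,2),\qquad[2,\tfrac52)\cup[0,\tfrac12),\qquad[\tfrac12,\tfrac32),\qquad[\tfrac32,\tfrac52).
\]
These windows work for every $\tau$ with $T_1^*(\tau)\le1$. The middle node of each pair divides its window between its two links, and needs to know no other demand.
\end{Example}

\subsection{Further Observations}\label{sec:further}

The proofs of the three main statements are complete. The following remarks relate them to the rest of \cite{G20}.

\paragraph{Equality on rings.}
The witness for tightness in \cite{G20} is $C_{10}$. That the rings $C_{4k+2}$, $k\ge2$, attain the bound can also be seen without perfect graphs. In a ring with at least eight links, every clique lies within three consecutive links, so $\lambda=2$. Let $m=2k+1$ and scale $\tau$ so that $\omega(G_c,\tau)=1$. As in \cite{G20}, omit one pair $B_j$. Lay the demands of the remaining path end to end around a circle of length $1$, in the manner of McNaughton's wrap-around rule \cite{M59}. Three consecutive demands sum to at most $1$, so this is a schedule. The $m$ schedules obtained in this way, run in succession, satisfy $(m-1)\tau$. Hence $\imp(G_c)\le m/(2k)$, and the bound of Theorem~\ref{thm:main} equals $\beta=m/k$.

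The general bound cannot give all of Theorem~\ref{thm:ring}. On $C_8$, unit demands have $\omega=3$ and $T^*\ge4$. The bound is then at least $8/3$, whereas $\beta(C_8)=2$.

\paragraph{Fractional covers.}
For a clique $F$, minimize $\sum_v x_v$ over weights $x_v\ge0$ such that $\sum_{v:\ell\in L_v}x_v\ge1$ for all $\ell\in F$. Let $\lambda^*(G)$ be the largest of these minima, so that $\lambda^*(G)\le\lambda(G)$. Then
\[
\lambda^*(G)\le\beta(G)\le\imp(G_c)\,\lambda^*(G).
\]
For the upper bound, use $\tau(F)\le\sum_v x_v\,\tau(F\cap L_v)$ in the proof of Theorem~\ref{thm:main}. For the lower bound, take a clique $F$ attaining $\lambda^*(G)$. Linear programming duality gives $\tau\ge0$ supported on $F$, with $\tau(F)=\lambda^*(G)$ and $\tau(L_v)\le1$ for all $v$. Then $T^*(\tau)=\lambda^*(G)$ and $T_1^*(\tau)\le1$. Perfect graphs have imperfection ratio $1$ \cite{GM01}, so $\beta(G)=\lambda^*(G)$ whenever $G_c$ is perfect.

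\paragraph{The lower bounds of \cite{G20}.}
Proposition 7 of \cite{G20} follows from the case $a=1$ of Proposition~\ref{prop:lower}. Proposition 8 of \cite{G20} asserts that $\beta(G)\ge(2k+1)/(2k)$, where $k\ge2$ is least such that some cycle of length $4k+2$ lies in no neighborhood. It is not reproved here. Its proof treats the cycle as chordless, and the statement can fail when there are chords.

To see this, take nodes $c_1,\dots,c_{10},q_1,\dots,q_{10}$. Let $E$ be the set of links $c_ic_j$ with $1\le j-i\le2$, and also join each $q_i$ to every other node except $c_i$. The $10$-cycle $c_1c_3c_5c_7c_9c_{10}c_8c_6c_4c_2$ lies in no neighborhood, so the asserted bound is $5/4$.

Assign the interval $[i-1,j+1]$ to the link $c_ic_j\in E$. Two links of $E$ interfere exactly when their intervals meet. Interval graphs are perfect \cite{GLS93}, so the demands on $E$ can be served in time $\tau(F)$ for some clique $F\subseteq E$. This clique cannot touch both $c_1$ and $c_{10}$. Since $G_{q_i}=G-c_i$, Lemma~\ref{lem:clique} gives $\tau(F)\le T_1^*(\tau)$. Follow this schedule by optimal schedules for the ten induced subgraphs $G_{q_i}$. Every demand is then served at least nine times within duration $11\,T_1^*(\tau)$, so $\beta(G)\le11/9<5/4$.

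\section{Concluding Remarks}\label{sec:conclusion}

The guarantee $\beta(G)\le\imp(L_2(G))\lambda(G)$, its tightness, and the value of $\beta$ on even rings were obtained directly from the definitions. On an even ring the proof also provides a schedule for the admitted demands, in time windows that can be fixed in advance.

Two directions remain. Theorem~\ref{thm:main} uses the interference model only through Lemma~\ref{lem:clique}, so it applies to other models and radii whenever each node respects all conflicts among the links it sees; the task there is to estimate the two factors. It would also be useful to know for which other topologies fixed windows, assigned to groups of links that a single node sees, achieve $\beta(G)$.

\end{document}
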